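\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bg}{\mathcal{B}_\gamma}
\newcommand{\pr}[2]{\langle {#1} , {#2} \rangle}
\newcommand{\bigO}{\mathrm{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Randomized Kaczmarz for all noise vectors at once]{Randomized Kaczmarz error thresholds for all noise vectors at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized Kaczmarz method solves a linear system $Ax=b$ by projecting onto one random equation at a time. For a noise vector fixed in advance, with row-scaled entries at most $\gamma$, Needell proved that the expected error falls exponentially to the threshold $\sqrt{R}\gamma$, where $R$ is a scaled condition number of $A$. We bound the error of a single run for all noise vectors simultaneously, so that the noise may be chosen after the rows are drawn. The rate is unchanged, and the threshold is of order $\sqrt{R+\tau\log n}\,\gamma$, where $n$ is the number of unknowns and $\tau\le R$ measures the leverage of the rows. We also prove that the distance from the iterates to the least squares solution has a threshold with no condition number in it. For rows of unit length it is $\bigO(\log n)$ times the norm of the least squares residual, again for all noise vectors at once. Examples show that the first threshold has the optimal order for all values of the parameters, and that the power of the logarithm in the general form of the second cannot be lowered.
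\end{abstract}
\maketitle

\section{Introduction}

The Kaczmarz method~\cite{K37} is a classical iteration for a large overdetermined system $Ax=b$, and it is a standard tool in tomography. Each step reads one equation and moves the current estimate to the nearest point satisfying it. Throughout, $A$ is a real $m\times n$ matrix of full column rank with nonzero rows $a_1,\ldots,a_m$, and $x$ solves $Ax=b$. When the method is given $b+r$ in place of $b$, the step that uses row $i$ is
$$
x_{k+1}=x_k+\frac{b_i+r_i-\pr{a_i}{x_k}}{\|a_i\|_2^2}\,a_i .
$$
We write $x_k(r)$ to display the dependence on the noise vector $r$. The starting point $x_0$ and the sequence of rows are the same for every $r$. The symbol $\|\cdot\|_2$ stands for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma$ for the smallest singular value of $A$.

\subsection{Randomized Kaczmarz}
Strohmer and Vershynin~\cite{SV09} draw the rows independently, row $i$ with probability $p_i=\|a_i\|_2^2/\|A\|_F^2$. This is the only algorithm we consider. In the absence of noise they prove
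\begin{equation}\label{SV}
\E\|x_k(0)-x\|_2^2\le\Big(1-\frac1R\Big)^k\|x_0-x\|_2^2,\qquad R=\frac{\|A\|_F^2}{\sigma^2}.
\end{equation}
Needell~\cite[Theorem 2.1]{N10} treats noise from the set
$$
\Bg=\{r\in\R^m : |r_i|\le\gamma\|a_i\|_2\text{ for all }i\}.
$$
Her theorem, in the form given by its proof, states that
\begin{equation}\label{Needell}
\sup_{r\in\Bg}\E\|x_k(r)-x\|_2\le\Big(1-\frac1R\Big)^{k/2}\|x_0-x\|_2+\sqrt R\,\gamma .
\end{equation}
Zouzias and Freris~\cite{ZF13} sharpened this to
\begin{equation}\label{ZF}
\E\|x_k(r)-x\|_2^2\le\Big(1-\frac1R\Big)^{k}\|x_0-x\|_2^2+\frac{\|r\|_2^2}{\sigma^2}.
\end{equation}
Let $A^\dagger=(A^TA)^{-1}A^T$. The least squares solution of the noisy system and its residual are
$$
\hat x=x+A^\dagger r,\qquad r^\perp=r-AA^\dagger r .
$$
Bergou, Boucherouite, Dutta, Li and Ma~\cite{BBDLM25} allow any reference point in~\eqref{ZF}. They show that the smallest of the resulting balls has center $\hat x$ and radius $\|r^\perp\|_2/\sigma$.

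More is known when the noise vector is fixed. Wang, Agaskar and Lu~\cite{WAL15} give an exact formula for the mean squared error in terms of a linear operator on $n\times n$ matrices. Jain et al.~\cite{J17} bound the stationary covariance of stochastic gradient descent for least squares, with steps shorter than a full projection, and their bounds involve no condition number. Tail bounds for randomized iterative solvers appear in~\cite{ACHLR25}. One can also make the iterates converge to $\hat x$ by changing the algorithm, for example by adding column steps~\cite{ZF13} or by averaging~\cite{EGW24}. For consistent systems, the spectral norm of the random product of projections is bounded in~\cite{HNTW20}, and the optimal residual rate without a condition number was recently found in~\cite{DD26}.

The noisy bounds above fix $r$ first and draw the rows afterwards. They do not apply if the noise can depend on the rows that will be drawn. That happens when one random sequence of rows is stored and reused, and later right-hand sides are computed from earlier outputs. One then needs the supremum in~\eqref{Needell} to be inside the expectation. We know of no earlier result of this kind for the noisy method, and we will see that~\eqref{Needell} becomes false, with any constant in front of $\sqrt R\gamma$, if the supremum is simply moved.

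In this paper we find the correct uniform form of~\eqref{Needell}. It involves the leverage scores $\ell_i=a_i^T(A^TA)^{-1}a_i$ through the number
$$
\tau=\max_i\frac{\ell_i}{p_i}.
$$
Since $\sum_i\ell_i=n$ and $\ell_i\le\min\{1,\|a_i\|_2^2/\sigma^2\}$, we have
\begin{equation}\label{tau}
n\le\tau\le\min\Big\{R,\ \frac1{\min_ip_i}\Big\}.
\end{equation}
In particular $\tau\le m$ when the rows have equal norms, however badly $A$ is conditioned. We prove that the uniform threshold is of order $\sqrt{R+\tau\log n}\,\gamma$. We then remove the factor $1/\sigma$ from the radius $\|r^\perp\|_2/\sigma$ around $\hat x$, for all noise vectors at once, at the cost of a logarithm of $n$.

\section{Main Results}

A small example shows where the known bounds are tight and where they are not. Let $0<\varepsilon^2\le1/2$, and let $A$ be the $4\times2$ matrix in which each of the rows $(\pm\sqrt{1-\varepsilon^2},\varepsilon)$ appears twice. Then $R=\varepsilon^{-2}$ and $\tau=2$. If all four noise entries equal $\gamma$, the noisy system is consistent and its solution lies at distance $\sqrt R\gamma$ from $x$. Now give the two copies of each row the noise values $\gamma$ and $-\gamma$. Then $\hat x=x$, and the thresholds in~\eqref{Needell} and~\eqref{ZF} still allow an error of $\gamma/\varepsilon$. We will see that the true threshold is at most $\sqrt2\gamma$ for every $\varepsilon$.

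A second effect appears when the noise is chosen after the rows. Among $n$ rows of probability $1/\tau$ each, some row is likely to be missing from a final stretch of order $\tau\log n$ steps. The noise can then push the iterate, during that whole stretch, in the direction which the missing row controls. Our first theorem shows that, up to a constant, nothing worse can happen.

\begin{theorem}[Uniform noisy randomized Kaczmarz]\label{thm1}
There is an absolute constant $C$ such that, for every $A$, $x_0$, $\gamma$ and $k$,
$$
\E\sup_{r\in\Bg}\|x_k(r)-x\|_2\le\Big(1-\frac1R\Big)^{k/2}\|x_0-x\|_2+C\sqrt{R+\tau\log(4n)}\;\gamma .
$$
The same bound holds if the supremum also allows a different noise vector from $\Bg$ at each step.
\end{theorem}

\begin{remark}
The bound does not involve $m$. When $\tau\log(4n)\le R$, the threshold of~\eqref{Needell} holds for all noise vectors at once, up to a constant. Proposition~\ref{sharp1} shows that both terms under the root are needed. The proof gives $C=500$, which we have not tried to optimize.
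\end{remark}

The second theorem separates the error of least squares from the error that the iteration adds to it. Define the row-scaled residual $\eta=\eta(r)$ by $\eta_i=r^\perp_i/\|a_i\|_2$. Let $\Pi_k$ be the random matrix that maps $x_0-x$ to $x_k(0)-x$. It is a product of orthogonal projections and does not depend on $r$. Applying~\eqref{SV} to its columns gives
\begin{equation}\label{Pi}
\E\|\Pi_k\|_2^2\le\E\|\Pi_k\|_F^2\le n\Big(1-\frac1R\Big)^k .
\end{equation}

\begin{theorem}[Distance to the least squares solution]\label{thm2}
For every $r$ the limit $V(r)=\lim_k\E\|x_k(r)-\hat x\|_2^2$ exists and does not depend on $x_0$.
\begin{enumerate}
\item[(a)] We have $V(r)\le\min\big\{\tau\|r^\perp\|_2^2/\|A\|_F^2,\ n\max_i\eta_i^2\big\}$, and for every $k$,
$$
\E\|x_k(r)-x\|_2\le\Big(1-\frac1R\Big)^{k/2}\|x_0-\hat x\|_2+\sqrt{\|A^\dagger r\|_2^2+V(r)} .
$$
\item[(b)] Fix $k$ and $0<\delta<1$, and put $L=\log(4n/\delta)$. With probability at least $1-\delta$, the inequality
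$$
\big\|x_k(r)-\hat x-\Pi_k(x_0-\hat x)\big\|_2^2\le 8L\|\eta\|_2^2+8L^2V(r)
$$
holds simultaneously for all $r\in\R^m$ and all $x_0$. If the rows have unit length, the right side is at most $16L^2\|r^\perp\|_2^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
By~\eqref{tau}, the threshold in (a) never exceeds $\|r\|_2/\sigma$, and in the example above it is smaller by an arbitrarily large factor. Part (a) is a short covariance computation in the spirit of~\cite{WAL15,J17}, and its main role here is to make (b) explicit. Proposition~\ref{sharp2} shows that $L^2$ in (b) cannot be replaced by a smaller power. For rows of unit length it shows only that a factor of order $L$ is necessary, and we do not know the best power in that case.
\end{remark}

It is useful to compare these bounds with a direct solution of the noisy problem. The worst error of least squares over $\Bg$ is
$$
\beta=\sup_{r\in\Bg}\|A^\dagger r\|_2\le\sqrt R\,\gamma .
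$$
For each matrix with equal row norms, the uniform threshold of the Kaczmarz method equals $\beta$ up to an additive term that does not depend on the conditioning.

\begin{corollary}\label{cor}
If the rows of $A$ have equal norms, then for every $k$,
\begin{multline*}
\E\sup_{r\in\Bg}\|x_k(r)-x\|_2\le\Big(1-\frac1R\Big)^{k/2}\big(\|x_0-x\|_2+\sqrt n\,\beta\big)\\
+\beta+7\sqrt m\,\log(4n)\,\gamma .
\end{multline*}
The lower limit of the left side as $k\to\infty$ is at least $\beta$.
\end{corollary}

Thus, for such matrices, once $R$ is much larger than $m\log^2(4n)$ the uniform threshold is at most $(1+o(1))\sqrt R\gamma$. It is much smaller when $\beta$ is also much smaller than $\sqrt R\gamma$.

To prepare for the proofs we follow each noise entry forward to the last iterate. Put
$$
u_i=\frac{a_i}{\|a_i\|_2},\qquad Q_i=I-u_iu_i^T,\qquad H=\sum_ip_iu_iu_i^T=\frac{A^TA}{\|A\|_F^2}.
$$
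Then $\|H^{-1}\|_2=R$ and $u_i^TH^{-1}u_i=\ell_i/p_i\le\tau$. Fix $k$ and number the drawn rows \emph{backwards}, so that $i_1$ is the last row used and $i_k$ is the first. Extend them to an infinite independent sequence with the same distribution, and write $\E_j$ for the expectation given $i_1,\ldots,i_j$. Set
$$
\Pi_0=I,\qquad \Pi_j=Q_{i_1}\cdots Q_{i_j},\qquad g_j=\Pi_{j-1}u_{i_j}.
$$
For $j=k$ this agrees with the earlier meaning of $\Pi_k$. We use $\preceq$ for the semidefinite order. The identity~\eqref{parseval} below goes back to Kwapie\'n and Mycielski~\cite{KM01}.

\begin{lemma}\label{expand}
For every $r$,
\begin{align}
x_k(r)-x&=\Pi_k(x_0-x)+\sum_{j=1}^k\frac{r_{i_j}}{\|a_{i_j}\|_2}\,g_j,\label{exp1}\\
x_k(r)-\hat x&=\Pi_k(x_0-\hat x)+\sum_{j=1}^k\eta_{i_j}g_j,\label{exp2}
\end{align}
and $\sum_ip_i\eta_iu_i=0$. Moreover, for $0\le s\le t$,
\begin{equation}\label{parseval}
\sum_{j=s+1}^tg_jg_j^T=\Pi_s\Pi_s^T-\Pi_t\Pi_t^T\preceq I .
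\end{equation}
\end{lemma}

\begin{proof}
A step with row $i$ sends the error $y$, measured from $x$, to $Q_iy+(r_i/\|a_i\|_2)u_i$. Iterating gives~\eqref{exp1}. Since $b+r=A\hat x+r^\perp$, the same argument gives~\eqref{exp2}. Next, $\sum_ip_i\eta_iu_i=A^Tr^\perp/\|A\|_F^2=0$. Finally, $\Pi_j\Pi_j^T=\Pi_{j-1}Q_{i_j}\Pi_{j-1}^T=\Pi_{j-1}\Pi_{j-1}^T-g_jg_j^T$, and this telescopes.
\end{proof}

We use the standard supermartingale of Tropp~\cite{T11}. It rests on Lieb's theorem~\cite{L73}, which says that for a fixed symmetric $K$ the function $X\mapsto\tr\exp(K+\log X)$ is concave on positive definite matrices. We call a sequence \emph{adapted} if its $j$th term is a function of $i_1,\ldots,i_j$.

\begin{lemma}\label{master}
All sums in this lemma run over a fixed finite range $1\le j\le t$.
\begin{enumerate}
\item[(a)] Let $\Delta_j$ be adapted symmetric $d\times d$ matrices. Suppose $\E_{j-1}e^{\Delta_j}\preceq I+\Gamma_j$, where $\Gamma_j$ is a function of $i_1,\ldots,i_{j-1}$. Then $\E\tr\exp\sum_j(\Delta_j-\Gamma_j)\le d$.
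\item[(b)] Let $X_j$ be adapted $n\times n$ matrices with $0\preceq X_j\preceq\mu I$, where $\mu>0$. For $L>0$, each of the inequalities
$$
\tfrac12\sum_j\E_{j-1}X_j\preceq\sum_jX_j+\mu LI,\qquad \sum_jX_j\preceq2\sum_j\E_{j-1}X_j+\mu LI
$$
fails with probability at most $ne^{-L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\log\E_{j-1}e^{\Delta_j}\preceq\E_{j-1}e^{\Delta_j}-I\preceq\Gamma_j$. Lieb's theorem, Jensen's inequality and the monotonicity of the trace exponential give $\E_{j-1}\tr\exp(K+\Delta_j-\Gamma_j)\le\tr\exp K$ for every symmetric $K$ determined by $i_1,\ldots,i_{j-1}$. Induction proves (a). For (b), take $\Delta_j=\mp X_j/\mu$, use $e^{-y}\le1-y/2$ and $e^y\le1+2y$ on $[0,1]$, and apply Markov's inequality.
\end{proof}

The next lemma is the main step toward Theorem~\ref{thm1}. By~\eqref{Pi}, the norm $\|\Pi_T\|_2$ is small after about $R\log n$ steps. We show that the logarithm needs to multiply only $\tau$.

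\begin{lemma}\label{halving}
Let $R_*=R+\tau\log(4n)$. For every integer $T\ge1$, with probability at least $1/2$,
$$
\|\Pi_T\|_2^2\le30\sqrt{R_*/T}.
$$
\end{lemma}

\begin{proof}
We feed the matrices $\Pi_t^T$ into an auxiliary iteration which uses the same rows and contracts in about $\tau$ steps on average. The input is reduced in the directions where the auxiliary iterate is already large. This gives a deterministic bound on that iterate and saves a logarithm.

Put $S=2\tau$, $M=I+H^{-1}/S$ and $\rho=\|M\|_2=1+R/S$. Since $M\succeq I$ commutes with $H$ and $HM=H+I/S$, we have
\begin{equation}\label{Mfacts}
u_i^TMu_i\le\tfrac32,\qquad MHM\succeq M/S,\qquad MHM\succeq H .
\end{equation}
Let $L=\log(4n)$, $\Lambda=S\rho T/L$ and $\Lambda_t=\Lambda+t\rho$. Since $1\le L\le2n\le S$, we have $\Lambda\le\Lambda_t\le2\Lambda$ for $0\le t\le T$. Starting from $W_0=0$, define $n\times n$ matrices
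\begin{gather*}
G_t=W_t^TMW_t,\qquad Y_t=W_t+\Pi_t^T(I-G_t/\Lambda_t),\\
W_{t+1}=(I-uu^TM)Y_t,
\end{gather*}
where $u=u_{i_{t+1}}$. Also set
$$
G_t^+=Y_t^TMY_t,\quad P_t=Y_t^TMHMY_t,\quad h_{t+1}=Y_t^TMu,\quad f_{t+1}=Y_t^Tu .
$$
The matrix $Y_t$ is a function of $i_1,\ldots,i_t$. All sums below run over $0\le t<T$, and $P=\sum_tP_t$.

\emph{Step 1: deterministic bounds.} Expanding the definition of $W_{t+1}$ and using~\eqref{Mfacts},
\begin{equation}\label{drop}
G_{t+1}=G_t^+-(2-u^TMu)\,h_{t+1}h_{t+1}^T\preceq G_t^+-\tfrac12h_{t+1}h_{t+1}^T .
\end{equation}
Suppose that $G_t\preceq\Lambda_tI$, as is true for $t=0$. Then $F=I-G_t/\Lambda_t$ satisfies $0\preceq F^2\preceq F\preceq I$. For a unit vector $v$, put $\alpha=v^TFv$, $y=M^{1/2}Y_tv$ and $z=M^{1/2}\Pi_t^TFv$. Then $\|y-z\|_2^2=v^TG_tv=\Lambda_t(1-\alpha)$ and $\|z\|_2^2\le\rho\alpha$. Hence
$$
\|y\|_2\le\sqrt{\Lambda_t(1-\alpha)}+\sqrt{\rho\alpha}\le\sqrt{\Lambda_t+\rho}.
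$$
By induction, $G_{t+1}\preceq G_t^+\preceq\Lambda_{t+1}I\preceq2\Lambda I$ for all $t<T$. In particular,
\begin{equation}\label{sizes}
\|h_{t+1}\|_2^2\le3\Lambda,\qquad\|f_{t+1}\|_2^2\le2\Lambda,\qquad\|W_T\|_2^2\le2\Lambda .
\end{equation}
The same vectors satisfy $\|y\|_2^2-\|y-z\|_2^2\le2\pr yz\le\|y\|_2^2/(8S)+8S\rho$. Since $G_t^+\preceq SP_t$ by~\eqref{Mfacts}, this gives $G_t^+-G_t\preceq P_t/8+8S\rho I$. Sum this over $t$, and use~\eqref{drop}, $G_0=0$ and $G_T\succeq0$. As $S\rho T=\Lambda L$, we obtain
\begin{equation}\label{hsum}
\sum_th_{t+1}h_{t+1}^T\preceq\tfrac14P+16\Lambda LI .
\end{equation}

\emph{Step 2: concentration.} We have $\E_th_{t+1}h_{t+1}^T=P_t$ and $\E_tf_{t+1}f_{t+1}^T=Y_t^THY_t\preceq P_t$. By Lemma~\ref{master}(b) and~\eqref{sizes}, with probability at least $1-2ne^{-L}=1/2$,
$$
\tfrac12P\preceq\sum_th_{t+1}h_{t+1}^T+3\Lambda LI,\qquad\sum_tf_{t+1}f_{t+1}^T\preceq2P+2\Lambda LI .
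$$
On this event,~\eqref{hsum} gives $P\preceq76\Lambda LI$. Since $G_0=0$ and $G_{t+1}\preceq SP_t$, it follows that
\begin{equation}\label{good}
\sum_tf_{t+1}f_{t+1}^T\preceq154\Lambda LI,\qquad\sum_tG_t\preceq76S\Lambda LI .
\end{equation}

\emph{Step 3: a telescoping identity.} Since $\Pi_{t+1}u=0$, we have
$$
\Pi_{t+1}W_{t+1}=\Pi_{t+1}Y_t=\Pi_tY_t-g_{t+1}f_{t+1}^T .
$$
Substituting the definition of $Y_t$ and summing,
$$
\sum_t\Pi_t\Pi_t^T=\Pi_TW_T+\sum_tg_{t+1}f_{t+1}^T+\sum_t\Pi_t\Pi_t^TG_t/\Lambda_t .
$$
Evaluate the quadratic form of each side at a unit vector $v$. The left side is at least $T\|\Pi_T^Tv\|_2^2$. On the right, the first term is at most $\sqrt{2\Lambda}$. The second is at most $\sqrt{154\Lambda L}$, by the Cauchy--Schwarz inequality,~\eqref{parseval} and~\eqref{good}. Because $0\preceq G_t\preceq\Lambda_tI$, the third is at most
$$
\sum_t\frac{\|G_tv\|_2}{\Lambda_t}\le\sum_t\sqrt{\frac{v^TG_tv}{\Lambda}}\le\sqrt{76TSL}.
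$$
Now $\Lambda L=(R+2\tau)T$, and $R+2\tau\le\frac32R_*$ because $\tau\le R$. Therefore
$$
\|\Pi_T\|_2^2\le(\sqrt2+\sqrt{154})\sqrt{\frac{R+2\tau}T}+\sqrt{\frac{152\tau L}T}\le30\sqrt{\frac{R_*}T}.\qedhere
$$
\end{proof}

For Theorem~\ref{thm2} we need two more lemmas. The first measures the total influence of row $i$, through
$$
\Theta_i=p_i\sum_{j\ge0}\|\Pi_ju_i\|_2^2,\qquad\omega_i=\E\Theta_i\ge p_i>0 .
$$
Its tail estimate is a discrete form of Khas'minskii's lemma~\cite{Kh59}.

\begin{lemma}\label{influence}
We have $\sum_i\omega_i=n$ and $\omega_i\le\tau p_i$. For $0<\delta<1$, with probability at least $1-\delta/2$,
$$
\Theta_i\le1+2\omega_i\log(4n/\delta)\qquad\text{for all }i .
$$
\end{lemma}

\begin{proof}
By~\eqref{parseval} and~\eqref{Pi}, $\sum_i\omega_i=\sum_{j\ge1}\E\|g_j\|_2^2=n$. Next let $\Phi(y)=y^TH^{-1}y+\tau\|y\|_2^2$. For each row $l$,
$$
\Phi(Q_ly)=\Phi(y)-2\pr{u_l}y\,u_l^TH^{-1}y+(u_l^TH^{-1}u_l-\tau)\pr{u_l}y^2 .
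$$
The last term is nonpositive, so $\sum_lp_l\Phi(Q_ly)\le\Phi(y)-2\|y\|_2^2$. Apply this along the sequence $y_j=\Pi_j^Tu_i=Q_{i_j}y_{j-1}$ to get $\sum_j\E\|y_j\|_2^2\le\Phi(u_i)/2\le\tau$. The matrices $\Pi_j$ and $\Pi_j^T$ have the same distribution, so $\omega_i\le\tau p_i$.

Fix $i$ and write $\theta_j=p_i\|\Pi_ju_i\|_2^2$. For $j\ge s$, the matrix $\Pi_j$ is the contraction $\Pi_s$ times a copy of $\Pi_{j-s}$ that is independent of $i_1,\ldots,i_s$. Hence $\E_s\sum_{j\ge s}\theta_j\le\omega_i$. Summing out the largest index repeatedly gives, for every integer $q\ge1$,
$$
\E\Theta_i^q\le q!\sum_{j_1\le\cdots\le j_q}\E\,\theta_{j_1}\cdots\theta_{j_q}\le q!\,\omega_i^q .
$$
Thus $\E\exp(\Theta_i/(2\omega_i))\le2$, and
$$
\Prob\Big(\Theta_i>2\omega_i\log\frac{4n}{\delta\omega_i}\Big)\le\frac{\delta\omega_i}{2n}.
$$
These probabilities sum to at most $\delta/2$, and $2\omega_i\log(1/\omega_i)\le2/e<1$.
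\end{proof}

The last lemma is a matrix martingale inequality fitted to~\eqref{parseval}. It uses the realized quadratic variation on one side of the matrix and the predictable variation on the other. Scalar inequalities that combine the two variations are due to Bercu and Touati~\cite{BT08}. The use of $e^y-1-y$ to remove the dimension $m$ comes from Hsu, Kakade and Zhang~\cite{HKZ12}.

\begin{lemma}\label{mixed}
Let $X_1,\ldots,X_k$ be adapted $n\times m$ matrices with $\E_{j-1}X_j=0$, and suppose that $U=\sum_jX_jX_j^T\preceq I$ always. Put $Z=\sum_jX_j$ and $D=\sum_j\E_{j-1}X_j^TX_j$. For $L\ge\log4$, with probability at least $1-2ne^{-L}$,
$$
Z^TZ\preceq4L(I+D).
$$
\end{lemma}

\begin{proof}
For an $n\times m$ matrix $X$, let
$$
\Delta(X)=\begin{pmatrix}-XX^T&X\\X^T&0\end{pmatrix},\quad\text{so that}\quad I-\Delta(X)=\begin{pmatrix}I&-X\\0&I\end{pmatrix}\begin{pmatrix}I&-X\\0&I\end{pmatrix}^T .
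$$
The matrix $I-\Delta(X)$ is therefore positive definite. Since $e^y\le(1-y)^{-1}$ for $y<1$,
$$
e^{\Delta(X)}\preceq(I-\Delta(X))^{-1}=I+\begin{pmatrix}0&X\\X^T&X^TX\end{pmatrix}.
$$
Let $s=2L$. Lemma~\ref{master}(a), with $\Delta_j=\Delta(\sqrt sX_j)$ and $\Gamma_j=\diag(0,s\,\E_{j-1}X_j^TX_j)$, shows that
$$
K=\begin{pmatrix}-sU&\sqrt sZ\\\sqrt sZ^T&-sD\end{pmatrix}
$$
satisfies $\E\tr e^K\le n+m$. Also $\E\tr D=\E\tr U\le n$. With $\varphi(y)=e^y-1-y$ we get $\E\tr\varphi(K)\le2sn$. The function $\varphi$ is nonnegative, and it increases for $y>0$. So $K\preceq sI$ fails with probability at most $2sn/\varphi(s)$. This is at most $2ne^{-L}$, because
$$
\frac{\varphi(s)}{se^{L}}=\frac{\sinh L}{L}-e^{-L}
$$
increases with $L$ and exceeds $1$ at $L=\log4$.

Suppose $K\preceq sI$. Since $U\preceq I$, all $v\in\R^n$ and $y\in\R^m$ satisfy
$$
2\sqrt s\,\pr v{Zy}\le2s\|v\|_2^2+s\,y^T(I+D)y .
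$$
The choice $v=Zy/(2\sqrt s)$ gives $\|Zy\|_2^2\le2s\,y^T(I+D)y$.
\end{proof}

The theorems now follow quickly.

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $T=\lceil120^2R_*\rceil\le121^2R_*$. By Lemma~\ref{halving}, $\|\Pi_T\|_2\le1/2$ with probability at least $1/2$, so $\E\|\Pi_T\|_2\le3/4$. By independence, $\E\|\Pi_{lT}\|_2\le(3/4)^l$ for all $l\ge0$.

By~\eqref{exp1}, the error equals $\Pi_k(x_0-x)+\sum_{j\ge1}\xi_jg_j$, where $|\xi_j|\le\gamma$ and $\xi_j=0$ for $j>k$. This remains true if the noise changes at each step. By~\eqref{parseval}, the matrix with columns $g_{lT+1},\ldots,g_{(l+1)T}$ has norm at most $\|\Pi_{lT}\|_2$. So for every such sequence $(\xi_j)$,
$$
\Big\|\sum_{j\ge1}\xi_jg_j\Big\|_2\le\sqrt T\,\gamma\sum_{l\ge0}\|\Pi_{lT}\|_2 .
$$
The right side does not depend on the noise, and its expectation is at most $4\sqrt T\gamma\le500\sqrt{R_*}\,\gamma$. The term $\Pi_k(x_0-x)$ is bounded by~\eqref{SV} and Jensen's inequality.
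\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Let $\mathcal N=\{y\in\R^m:\sum_ip_iy_iu_i=0\}$, and let $w_i$ be the orthogonal projection onto $\mathcal N$ of the $i$th coordinate vector. Then $\|w_i\|_2\le1$ and $\sum_ip_iu_iw_i^T=0$. By Lemma~\ref{expand}, every $\eta=\eta(r)$ lies in $\mathcal N$, so $\eta_i=\pr{w_i}\eta$. Put $X_j=g_jw_{i_j}^T$ and $Z=\sum_{j\le k}X_j$. These matrices do not depend on $r$ or $x_0$. They satisfy $\E_{j-1}X_j=0$, and~\eqref{exp2} becomes
\begin{equation}\label{Zform}
x_k(r)-\hat x=\Pi_k(x_0-\hat x)+Z\eta .
\end{equation}

Martingale differences are orthogonal, so
$$
\E\|Z\eta\|_2^2=\sum_{j=0}^{k-1}\sum_ip_i\eta_i^2\,\E\|\Pi_ju_i\|_2^2 .
$$
This increases to $\sum_i\omega_i\eta_i^2$ as $k\to\infty$. The first term on the right of~\eqref{Zform} tends to zero in mean square. Hence $V(r)=\sum_i\omega_i\eta_i^2$. The two bounds on $V(r)$ follow from Lemma~\ref{influence}, since $\sum_ip_i\eta_i^2=\|r^\perp\|_2^2/\|A\|_F^2$. As $\E Z=0$, we have
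$$
\E\|A^\dagger r+Z\eta\|_2^2\le\|A^\dagger r\|_2^2+V(r).
$$
Together with~\eqref{Zform},~\eqref{SV} and Jensen's inequality, this proves (a).

For (b), note that $\sum_jX_jX_j^T\preceq\sum_jg_jg_j^T\preceq I$, so Lemma~\ref{mixed} applies. Its matrix $D$ satisfies
$$
\eta^TD\eta=\sum_{j=0}^{k-1}\sum_ip_i\|\Pi_ju_i\|_2^2\,\eta_i^2\le\sum_i\Theta_i\eta_i^2 .
$$
The conclusions of Lemmas~\ref{influence} and~\ref{mixed} hold together with probability at least $1-\delta$. On that event, for every $r$,
$$
\|Z\eta\|_2^2\le4L\sum_i(2+2L\omega_i)\eta_i^2=8L\|\eta\|_2^2+8L^2V(r).
$$
For rows of unit length we have $\eta=r^\perp$ and $\tau\le m=\|A\|_F^2$, so $V(r)\le\|r^\perp\|_2^2$. Since $L\ge1$, the last claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Rescale so that the rows have unit length. Then $\mathcal N$ is the set of all residuals $r^\perp$, and $Z$ vanishes on its orthogonal complement. Theorem~\ref{thm2}(b) gives $\Prob(\|Z\|_2>4\log(4n)+4t)\le e^{-t}$ for $t>0$. Hence $\E\|Z\|_2\le4\log(4n)+4\le7\log(4n)$. By~\eqref{Zform},
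$$
x_k(r)-x=\Pi_k(x_0-x)+(I-\Pi_k)A^\dagger r+Zr^\perp,
$$
and $\|r^\perp\|_2\le\sqrt m\gamma$ on $\Bg$. The upper bound now follows from~\eqref{SV} and~\eqref{Pi}. For each fixed $r$ we have $\E x_k(r)-x\to A^\dagger r$, so Jensen's inequality gives the lower bound.
\end{proof}

\section{Examples}

We close with explicit systems which show that the logarithms above are necessary. Both constructions use the missing row described before Theorem~\ref{thm1}. In this section $x_0=x$, and $c$ denotes positive absolute constants.

\begin{lemma}\label{missing}
Let $N\ge1024$, and suppose that rows $1,\ldots,N$ each have probability $p$. Suppose that deleting any one of them leaves a matrix of full column rank whose value of $R$ is at most $(\log N)/(16p)$. Given nonzero vectors $z_1,\ldots,z_N$, let $r^{(l)}$ be $Az_l$ with its $l$th entry replaced by zero. Then for all large $k$, with probability at least $1/2$, some $l$ satisfies
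$$
\|x_k(r^{(l)})-x\|_2\ge\tfrac12\|z_l\|_2-4\|r^{(l)}\|_2/\sigma .
$$
\end{lemma}

\begin{proof}
Let $T=\lceil(\log N)/(4p)\rceil$ and $k\ge T$. Call $l\le N$ \emph{missing} if it is not among the last $T$ rows used, and let $X$ count the missing rows. Since $p\le1/N$, we have $\E X=N(1-p)^T\ge Ne^{-2pT}\ge\sqrt N/2\ge16$. Since $(1-2p)^T\le(1-p)^{2T}$, the variance of $X$ is at most $\E X$. Hence $\Prob(X\le\E X/2)\le1/4$.

Given that $l$ is missing, the last $T$ rows are independent draws from the matrix with row $l$ deleted. By~\eqref{SV} and Markov's inequality, $\|\Pi_Tz_l\|_2>\|z_l\|_2/2$ has conditional probability at most $4e^{-4}$. So the number of missing rows with this property reaches $\E X/2$ with probability at most $8e^{-4}<0.15$. Thus, with probability at least $0.6$, there is a missing $l$ with $\|\Pi_Tz_l\|_2\le\|z_l\|_2/2$. Take the least such $l$.

The point $x+z_l$ satisfies every noisy equation except possibly the $l$th, so
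$$
x_k(r^{(l)})-x=z_l-\Pi_Tz_l+\Pi_T\big(x_{k-T}(r^{(l)})-x\big).
$$
Our choice of $l$ depends only on the last $T$ rows. Conditionally on them,~\eqref{ZF} and Markov's inequality bound the norm of the last term by $4\|r^{(l)}\|_2/\sigma$ with probability at least $15/16$. Since $0.6\cdot15/16>1/2$, the lemma follows.
\end{proof}

\begin{proposition}\label{sharp1}
Let $2\le n\le\tau_0\le R_0$. There is a matrix with at most $n$ columns, with $\tau\le\tau_0$ and $R\le R_0$, for which
$$
\liminf_{k\to\infty}\E\sup_{r\in\Bg}\|x_k(r)-x\|_2\ge c\sqrt{R_0+\tau_0\log(4n)}\;\gamma .
$$
\end{proposition}

\begin{proof}
The $4\times2$ example of Section 2, with $\varepsilon^2=1/R_0$, gives the lower bound $\sqrt{R_0}\gamma$. This is enough when $n$ is bounded. It remains to find, for large $n$, a matrix that gives $c\sqrt{\tau_0\log n}\,\gamma$, since we may then take the better of the two.

Let $N$ be the power of two in $(n/4,n/2]$, and put $p=1/\tau_0$ and $\varepsilon^2=32p/\log N$. Then $Np\le1/2$, and $N\varepsilon^2\le1/2$ for large $n$. Let $e_1,\ldots,e_N$ be the coordinate vectors of $\R^N$, and let $s_1,\ldots,s_N\in\{\pm1\}^N$ be the rows of a Hadamard matrix. Let $A$ have the $3N$ rows
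$$
\sqrt p\,(0,e_l),\qquad\sqrt{\frac{1-Np}{2N}}\,\Big(\pm\sqrt{1-N\varepsilon^2},\ \varepsilon s_l\Big),\qquad1\le l\le N .
$$
Then $\|A\|_F=1$ and
$$
A^TA=\diag\Big((1-Np)(1-N\varepsilon^2),\ \big(p+(1-Np)\varepsilon^2\big)I\Big)\succeq pI,
$$
so $\tau\le R\le\tau_0$. Deleting a row $\sqrt p\,(0,e_l)$ leaves a squared smallest singular value of at least $\varepsilon^2/2$. The resulting value of $R$ is at most $2/\varepsilon^2=(\log N)/(16p)$.

Apply Lemma~\ref{missing} with $z_l=(\gamma/\varepsilon)(0,e_l)$. Each $r^{(l)}$ lies in $\Bg$, so $\|r^{(l)}\|_2/\sigma\le\sqrt{\tau_0}\gamma$. With probability at least $1/2$, the largest error is therefore at least
$$
\Big(\sqrt{\frac{\log N}{128}}-4\Big)\sqrt{\tau_0}\,\gamma,
$$
which exceeds $c\sqrt{\tau_0\log n}\,\gamma$ for large $n$.
\end{proof}

With $\tau_0=R_0$, this shows that the supremum in~\eqref{Needell} cannot be moved inside the expectation at the cost of a constant factor.

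We turn to Theorem~\ref{thm2}(b). Its term in $\|\eta\|_2^2$ cannot be dropped. Indeed, let $A$ be a column of $m$ ones, and let $r$ be the coordinate vector of the last row used. Then $x_k(r)-\hat x=1-1/m$, while $V(r)\le1/m$. The final example concerns the powers of $L$.

\begin{proposition}\label{sharp2}
For every large even $n$ there is a matrix with $n$ columns such that, for all large $k$, with probability at least $1/2$ some $r$ satisfies
$$
\big\|x_k(r)-\hat x-\Pi_k(x_0-\hat x)\big\|_2\ge c\log n,\qquad\|\eta\|_2^2\le3,\qquad V(r)\le2 .
$$
There is also a matrix with rows of unit length for which the same is true with the last two inequalities replaced by $\|r^\perp\|_2^2\le\log n$.
\end{proposition}

\begin{proof}
Let $N=n/2$, $J=\lfloor(\log N)/32\rfloor$ and $\varepsilon=1/(2J)$. Let $A$ be block diagonal with $N$ equal blocks of size $3\times2$. Each block has the light row $(0,1)$ and the two heavy rows $\sqrt J\,(\pm\sqrt{1-\varepsilon^2},\varepsilon)$. The Gram matrix of the columns of a block is $\diag((1-\varepsilon^2)/\varepsilon,\,1+\varepsilon)$, so $\sigma\ge1$. Each light row has probability $p=\|A\|_F^{-2}$. Deleting one leaves a squared smallest singular value of $\varepsilon$, and so a value of $R$ at most $1/(p\varepsilon)\le(\log N)/(16p)$.

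Apply Lemma~\ref{missing} to the light rows, with $z_l$ equal to $(0,1/\varepsilon)$ in block $l$ and zero elsewhere. The vector $r=r^{(l)}$ equals $\sqrt J$ on the two heavy rows of that block and vanishes elsewhere. So, with probability at least $1/2$, some $l$ has $\|x_k(r)-x\|_2\ge J-4\sqrt{2J}$. For this $r$, the vector $\hat x-x$ equals $(0,1/(1+\varepsilon))$ in block $l$ and vanishes elsewhere. Its norm is at most $1$, so the left side of the first inequality is at least $J-4\sqrt{2J}-2\ge c\log n$.

The vector $\eta$ has three nonzero entries, each of absolute value $1/(1+\varepsilon)$. By symmetry and Lemma~\ref{influence}, the weights $\omega_i$ of each block sum to $2$. Hence $\|\eta\|_2^2\le3$ and $V(r)=\sum_i\omega_i\eta_i^2\le2$.

Finally, replace each heavy equation by $J$ copies of it, each divided by $\sqrt J$. All rows now have unit length. The hyperplanes, their probabilities and $\hat x$ are unchanged, and $\|r^\perp\|_2^2\le\|r\|_2^2=2J\le\log n$.
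\end{proof}

\end{document}
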